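# HILBERT–SCHMIDT SMOOTHNESS AND $\ell_4$ SMALL BALLS IN SCALAR-ON-FUNCTION REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraty and Nagy analysed functional local linear regression under a Hilbert–Schmidt condition on the Hessian, and obtained rates driven by the small ball probability of the regressor. We show that this condition can allow much faster estimation, and we give matching lower bounds. If the scores of the regressor are sign-symmetric about the target curve, the relevant balls are those of the $\ell_4$ norm of the scores. For every such design and every sample size, with Gaussian errors, we determine up to constants the minimax risk for the regression value (Hessian bounded in Hilbert–Schmidt norm) and for each coordinate of the functional derivative (Hessian also Lipschitz in that norm). Under a local kurtosis condition we do the same for the whole derivative. Two designs that meet the hypotheses of Ferraty and Nagy, and that their bounds cannot distinguish, have minimax rates $(\log n)^{-2}$ and $n^{-1/2+\epsilon}$ for the regression value. For Gaussian regressors with a known law and polynomially decaying eigenvalues, we find the rates at every order of Hilbert–Schmidt smoothness. At almost every curve the small ball rate is optimal. At Cameron–Martin curves it is beaten for all orders above two, and the exponent jumps at each even order.

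**keywords:** Functional data, functional derivative, Hilbert–Schmidt Hessian, local linear regression, minimax lower bound, small ball probability

## 1 Introduction

Consider the model $Y=m(X)+\varepsilon$, where $X$ is a random function and $m$ is to be estimated at a curve $x$. The nonparametric theory of this model is organized around the small ball probability $\pi_x(h)=P(\|X-x\|<h)$. It governs the variance of kernel estimators [4, 7] and of local linear ones [1]. For standard processes it vanishes faster than any power of $h$, and the known lower bounds under finite smoothness are accordingly slower than any power of $n$ [3, 11, 12]. Polynomial rates were obtained in [9], but for infinitely differentiable $m$ and exponentially decaying score variances. The estimation of the functional derivative $m'_x$ was initiated in [8].

Ferraty and Nagy [6] estimate $m(x)$ and $m'_x$ together, by a local linear fit on $J$ basis functions. Let $t_J$ be the norm of the part of $m'_x$ that these functions miss, and let $\lambda_J\le1$ be the smallest eigenvalue of a $J\times J$ matrix $\boldsymbol\Gamma$ of local second moments. Their error bounds have the orders
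$$t_Jh+h^2+\{n\pi_x(h)\}^{-1/2}\qquad\text{for }m(x),\tag{1}$$
$$\lambda_J^{-1}t_J+\lambda_J^{-1}h+\frac{\lambda_J^{-1}+(J/\lambda_J)^{1/2}}{h\{n\pi_x(h)\}^{1/2}}\qquad\text{for }m'_x.\tag{2}$$
Their smoothness hypothesis (H1) has a distinctive feature: the Hessian of $m$ is Lipschitz and is a *Hilbert–Schmidt* operator. The Hessian of $\|u-x\|^2$ is not Hilbert–Schmidt. The radial bump, which is the usual reason why $\pi_x$ limits every estimator, is therefore not available. This leaves open how far (1) and (2) can be improved. We study this question for uniform versions of (H1), with the bound and the Lipschitz condition both taken in Hilbert–Schmidt norm.

For designs that are sign-symmetric about $x$, the answer is expressed through the $\ell_4$ norm of the scores of $X-x$. Theorems 1 and 2 give nonasymptotic upper and lower bounds in these terms. They match for the regression value over the class with bounded Hessian, for each coordinate of the derivative, and, under a kurtosis condition, for the whole derivative. On one family of designs, they show that the last two terms of (1) are optimal over the class with bounded Hessian, while the bias in (2) can be reduced to $t_J+h^2$. A second family has the same $\pi_x$ and the same $\boldsymbol\Gamma$, yet admits polynomial rates where (1) and (2) are at best logarithmic. These rates persist even if every observed curve is at distance one from $x$. Theorem 3 treats Gaussian designs with polynomially decaying eigenvalues, at all smoothness orders and also away from the centre of symmetry.

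The mechanism is an approximate mean value property, and it has two precedents. Qualitatively, it goes back to the theory of harmonic functionals of Gâteaux and Lévy, in which a compact Hessian does not contribute to means over infinite-dimensional spheres [5, 10]. Quantitatively, the closest result we know is due to Yu et al. [14], in zeroth-order optimization. They bound the bias of a gradient estimator that samples a sphere of radius $h$ in $\mathbb R^d$ by a multiple of $h^2/\sqrt d$, when the Hessian is Lipschitz in Frobenius norm. Here the design cannot be chosen. We need an inequality for arbitrary sign-symmetric laws, and test functions showing that nothing better is possible.

Section 2 defines the classes and the estimators, Section 3 gives the general bounds, and Section 4 works out three families of designs. The longer proofs are in Appendices A and B.

## 2 Local linear estimation on $\ell_4$ balls

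Let $H=L^2[0,1]$ have the orthonormal basis $\phi_1,\phi_2,\dots$, and let $\mathcal P_J$ be the projection onto the span of the first $J$ elements. For $u\in H$ write $u_j=\langle u,\phi_j\rangle$ and
$$\|u\|_4=\Big(\sum_{j\ge1}u_j^4\Big)^{1/4}\le\|u\|.$$
We observe $n$ independent copies of $(X,Y)$, where $Y=m(X)+\varepsilon$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. The upper bounds use only $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)\le\sigma^2$.

For an $i$-linear form $A$, put $\|A\|_{HS}^2=\sum A(\phi_{j_1},\dots,\phi_{j_i})^2$, and $\|A\|_{HS}=|A|$ if $i=0$. Derivatives $D^im$ are Fréchet derivatives, and $m'_x\in H$ represents $Dm(x)$. We use three classes.

- $\mathcal B$ consists of the $C^2$ functions with $\|D^im(u)\|_{HS}\le1$ for $i\le2$ and all $u\in H$.
- For $s=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$, the class $\mathcal H^s$ consists of the $C^k$ functions such that, for all $u,v\in H$,
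$$\|D^im(u)\|_{HS}\le1\quad(i\le k),\qquad\|D^km(u)-D^km(v)\|_{HS}\le\|u-v\|^\beta.$$
- For $s>1$ and numbers $w_j\ge0$ with $\sum_jw_j^2\le1$, the class $\mathcal H^s(w)$ consists of the $m\in\mathcal H^s$ with $|\langle m'_x,\phi_j\rangle|\le w_j$ for all $j$.

Thus $\mathcal H^3\subset\mathcal B$ is our uniform version of (H1), and $w$ controls the tail $t_J$. For a target $\Theta=\Theta(m)$ and a class $\mathcal F$, the minimax risk is
$$\mathcal R_n(\Theta;\mathcal F)=\inf_{\widehat\Theta}\sup_{m\in\mathcal F}\big(E\|\widehat\Theta-\Theta\|^2\big)^{1/2}.$$
The law of $X$ is fixed, and estimators may depend on it.

Put $U=X-x$, with scores $U_j$ for $j\ge1$, and set $U_0=1$. The coefficients to be estimated are $\mu_0=m(x)$ and $\mu_j=\langle m'_x,\phi_j\rangle$. For a bandwidth $0<b\le1$ let
$$K=1\{\|U\|_4\le b\},\qquad V_j(b)=E(KU_j^2).$$
In particular, $V_0(b)$ is the $\ell_4$ small ball probability. With $i$ indexing the sample and $0/0=0$, define
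$$\widetilde\mu_j=\frac{\sum_iK_iU_{ij}Y_i}{\sum_iK_iU_{ij}^2},\qquad j\ge0.$$
This is the local linear fit of [6] with a uniform kernel and two changes. The neighbourhood is an $\ell_4$ ball, and the off-diagonal entries of the Gram matrix are dropped. These entries have mean zero under (A1) below.

Let $[y]_w$ denote the point of $[-w,w]$ nearest to $y$. A single coefficient is estimated by $[\widetilde\mu_j]_1$, and the derivative by
$$\widehat{m'_x}=\sum_{j=1}^J[\widetilde\mu_j]_{w_j}\phi_j,\qquad1\le J\le\infty.$$
These estimators depend on the law of $X$ only through the choice of $b$ and $J$.

## 3 Minimax study

The upper bounds of this section need one hypothesis on the design.

**(A1)** If $\omega_1,\omega_2,\dots$ are independent uniform signs, independent of $X$, then $\sum_{j\ge1}\omega_jU_j\phi_j$ has the same law as $U$.

The scores may be dependent and need not have densities. The point $x$ need not belong to the support of $X$. We use the convention $1/0=\infty$, and write $\lesssim$ and $\asymp$ for inequalities up to constants.

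**Theorem 1.** *For $j\ge0$ let*
$$I_j=\inf_{0<b\le1}\Big[b^4+\min\Big\{1,\frac1{nV_j(b)}\Big\}\Big].$$
*Under (A1), for every $n\ge1$ and with constants depending only on $\sigma$,*

*(i) $\mathcal R_n^2(m(x);\mathcal B)\asymp I_0$;*

*(ii) $\mathcal R_n^2(\langle m'_x,\phi_j\rangle;\mathcal H^3)\asymp I_j$ for every $j\ge1$.*

*The lower bounds hold without (A1).*

Since $V_0(h)\ge\pi_x(h)$, the rate in (i) is never slower than (1). A curve that is far from $x$ is still informative if its difference from $x$ is spread over many scores.

For the whole derivative we need the local kurtosis. Let $\kappa_J(b)$ be the smallest $\kappa\in[1,\infty]$ such that
$$V_0(b)\,E(KU_j^4)\le\kappa\,V_j(b)^2\qquad\text{for all }1\le j\le J.$$

**Theorem 2.** *Let*
$$I(w)=\inf_{0<b\le1}\Big[b^4+\sum_{j\ge1}\min\Big\{w_j^2,\frac1{nV_j(b)}\Big\}\Big].$$
*The following hold for every $n\ge1$, with constants depending only on $\sigma$.*

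*(i) For every design, $\mathcal R_n^2(m'_x;\mathcal H^3(w))\gtrsim I(w)$.*

*(ii) Under (A1), for $0<b\le1$, $1\le J\le\infty$ and $m\in\mathcal H^3(w)$,*
$$E\|\widehat{m'_x}-m'_x\|^2\lesssim\kappa_J(b)\,b^4+\sum_{j=1}^J\min\Big\{w_j^2,\frac1{nV_j(b)}\Big\}+\sum_{j>J}w_j^2.$$

*In particular, if (A1) holds and $\kappa=\sup_b\kappa_\infty(b)<\infty$, then $I(w)\lesssim\mathcal R_n^2(m'_x;\mathcal H^3(w))\lesssim\kappa I(w)$.*

In contrast with (2), no inverse eigenvalue multiplies the bias. Both theorems rest on the next two lemmas, which are proved in Appendix A. The first is the mean value property.

**Lemma 1.** *For $a\in H$ let $\xi=\sum_j\omega_ja_j\phi_j$, with independent uniform signs $\omega_j$. There is an absolute constant $c_0$ with the following properties.*

*(i) If $f$ is $C^2$ and $\|D^2f\|_{HS}\le1$ on $H$, then $|Ef(x+\xi)-f(x)|\le c_0\|a\|_4^2$.*

*(ii) Let $m\in\mathcal H^3$. For $j\ge1$ put $B_j(a)=a_j^{-1}E\{\omega_jm(x+\xi)\}-\mu_j$ if $a_j\ne0$, and $B_j(a)=0$ otherwise. Then*
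$$\Big(\sum_{j\ge1}B_j(a)^2\Big)^{1/2}\le(c_0+\tfrac13)\|a\|_4^2.$$

The second shows that $\ell_4$ balls support admissible bumps.

**Lemma 2.** *There are an absolute constant $c_1\in(0,1]$ and a function $G:H\to[0,1]$, equal to $1$ at $0$ and to $0$ outside $\{\|u\|_4\le1\}$, such that the following holds. For $0<b\le1$ and $\|v\|\le b^2$, the functions*
$$u\mapsto c_1b^2\,G\Big(\frac{u-x}b\Big)\qquad\text{and}\qquad m_v(u)=c_1b^3\,G\Big(\frac{u-x}b\Big)\sin\frac{\langle v,u-x\rangle}{b^3}$$
*belong to $\mathcal B$ and $\mathcal H^3$ respectively. The derivative of $m_v$ at $x$ is $c_1v$.*

*Proof of the upper bounds in Theorems 1 and 2.* Put $B_0(a)=Em(x+\xi)-m(x)$. Fix $j\ge0$, write $V_j=V_j(b)$, and suppose that $|\mu_j|\le w\le1$. If $V_j>0$, let
$$\bar B_j=\frac{E\{KU_j^2B_j(U)\}}{V_j},\qquad S_j=\sum_iK_iU_{ij}^2,\qquad Z_j=\sum_iK_iU_{ij}(Y_i-\mu_jU_{ij}).$$
Then $\widetilde\mu_j-\mu_j=Z_j/S_j$ when $S_j>0$. Since $K$ does not depend on the signs of the scores, (A1) gives $EZ_j=nV_j\bar B_j$.

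On $\{K=1\}$ we have $|U_j|\le1$. Hence $\operatorname{Var}Z_j\le(4+\sigma^2)nV_j$ and $\operatorname{Var}S_j\le nV_j$, and Chebyshev's inequality gives $P(S_j<nV_j/2)\le4/(nV_j)$. Truncation does not increase the error, and it bounds the error by $2w$. Splitting on the event $\{S_j\ge nV_j/2\}$, we obtain
$$E([\widetilde\mu_j]_w-\mu_j)^2\le4\bar B_j^2+C\min\Big\{w^2,\frac1{nV_j}\Big\}.\tag{3}$$
If $V_j=0$, then (3) holds trivially with $\bar B_j=0$.

Lemma 1 gives $|\bar B_j|\lesssim b^2$, for $m\in\mathcal B$ if $j=0$ and for $m\in\mathcal H^3$ if $j\ge1$. This proves the upper bounds in Theorem 1. By the Cauchy–Schwarz inequality and Lemma 1(ii),
$$\sum_{j=1}^J\bar B_j^2\le\kappa_J(b)\sum_{j=1}^JE\{B_j(U)^2\mid K=1\}\lesssim\kappa_J(b)\,b^4$$
when $V_0>0$; otherwise the left side is zero. Summing (3) with $w=w_j$ proves Theorem 2(ii). ∎

*Proof of the lower bounds in Theorems 1 and 2.* Each infimum has the form $I=\inf_b\{b^4+S(b)\}$ with $S\le1$, so $I\le2$. We may assume $I>0$. Choose $b^4=I/2$. Then $b\le1$ and $S(b)\ge b^4$.

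For Theorem 1(i), this means $nb^4V_0(b)\le1$. The first function $f$ of Lemma 2 therefore satisfies $nEf(X)^2\le1$ and $f(x)=c_1b^2$. The testing bound of Lemma 3 (Appendix B), applied to $\pm f$, gives the claim.

For Theorem 2(i), choose finitely many $\delta_j\ge0$ with
$$\delta_j^2\le\min\Big\{w_j^2,\frac1{nV_j(b)}\Big\},\qquad\frac{b^4}2\le\sum_j\delta_j^2\le b^4.$$
The functions $m_v$ with $v=\sum_j\pm\delta_j\phi_j$ belong to $\mathcal H^3(w)$. If $v$ and $v'$ differ only in the $j$th sign, then $|m_v(X)-m_{v'}(X)|\le2\delta_jK|U_j|$. Hence $nE\{m_v(X)-m_{v'}(X)\}^2\le4$, and Lemma 3 bounds the squared risk below by a multiple of $\sum_j\delta_j^2\ge I/4$.

Theorem 1(ii) follows from the same argument with a single nonzero $\delta_j$. ∎

Smoothness in [6] is assumed only near $x$. The proof of Lemma 1 uses the function only on a ball about $x$ of any radius larger than $\|a\|$. Both theorems therefore remain true if the smoothness bounds are imposed only on $\{\|u-x\|<r_0\}$, provided that $K$ is multiplied by $1\{\|U\|<r_0\}$ throughout. In the lower bounds, set the test functions to zero outside this ball.

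## 4 Examples of designs

In Cases 1 and 2 we have $X=x+RZ$, where $\|Z\|=1$ and $R\in(0,1]$ is independent of $Z$. Then $\pi_x(h)=P(R<h)$. The conditional moment functions in hypothesis (H3) of [6] are exactly linear, and $\boldsymbol\Gamma$ has entries $E(Z_jZ_k)$.

**Case 1: Fixed score profile.** Let $\lambda_1\ge\lambda_2\ge\dots>0$ have sum one, and take $Z=\sum_j\omega_j\sqrt{\lambda_j}\phi_j$. Then $\boldsymbol\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$. Suppose that $\pi_x$ is continuous and that $E(R^2;R\le h)\gtrsim h^2\pi_x(h)$ for $h\le1$. This holds for powers of $h$ and for $\pi_x(h)=e^{1-1/h}$.

Here $\|U\|_4=\ell R$ with $\ell^4=\sum_j\lambda_j^2$. For $h\le1$ and $j\ge1$ we get $V_0(\ell h)=\pi_x(h)$ and $V_j(\ell h)\asymp\lambda_jh^2\pi_x(h)$, and $\kappa_\infty$ is bounded. Theorems 1 and 2 give
$$\mathcal R_n^2(m(x);\mathcal B)\asymp\inf_{0<h\le1}\Big[h^4+\min\Big\{1,\frac1{n\pi_x(h)}\Big\}\Big],\tag{4}$$
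$$\mathcal R_n^2(m'_x;\mathcal H^3(w))\asymp\inf_{0<h\le1}\Big[h^4+\sum_j\min\Big\{w_j^2,\frac1{n\lambda_jh^2\pi_x(h)}\Big\}\Big].\tag{5}$$
So the last two terms of (1) are optimal over $\mathcal B$. The bound (2), on the other hand, can be replaced by
$$\Big(\sum_{j>J}w_j^2\Big)^{1/2}+h^2+\frac{(J/\lambda_J)^{1/2}}{h\{n\pi_x(h)\}^{1/2}},$$
and (5) is the limit of any further improvement.

**Case 2: Curves of random roughness.** Fix $\gamma>0$, and let $N$ be an integer-valued variable with $P(N\ge k)=k^{-\gamma}$ for $k=1,2,\dots$. With $R$, $N$ and the signs independent, put
$$X=x+\frac R{\sqrt N}\sum_{j=1}^N\omega_j\phi_j.\tag{6}$$
In the Fourier basis, $X-x$ is a band-limited curve with a random number of frequencies.

**Corollary 1.** *In (6), let $R\in(0,1]$ have finite negative moments of all orders. Let $w_j\asymp j^{-\nu-1/2}$ with $\nu>0$. Then*
$$\mathcal R_n(m(x);\mathcal B)\asymp n^{-1/(2+2\gamma)},\qquad\mathcal R_n(m'_x;\mathcal H^3(w))\asymp n^{-\nu/\{1+2\nu+(1+\gamma)\max(1,2\nu)\}}.$$

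The proof is in Appendix A. To compare the two cases, take $\pi_x(h)=e^{1-1/h}$ in both, and in Case 1 take
$$\lambda_j=E(N^{-1};N\ge j)\asymp j^{-1-\gamma}.$$
Both models satisfy the hypotheses (H3), (H5) and (H6) that [6] places on the design and the noise. They have the same $\pi_x$ and the same $\boldsymbol\Gamma$ for every $J$, so (1) and (2) are the same for both.

In Case 1 both risks have order $(\log n)^{-2}$. Indeed, the variance terms in (4) and (5) are polynomially small at $h=2/\log n$, and are bounded away from zero for $h\le1/\log n$. In Case 2 both rates are polynomial, and the exponent for $m(x)$ tends to $1/2$ as $\gamma\to0$. Hence $\pi_x$ and $\boldsymbol\Gamma$ do not determine the minimax rate.

Corollary 1 also allows $R\equiv1$. All curves then lie on the unit sphere about $x$. If derivatives were bounded in operator norm, a radial bump inside the sphere would exclude uniformly consistent estimation at any finite order of smoothness.

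**Case 3: Gaussian designs.** A log-concave law conditioned on a convex set is log-concave, and its linear functionals have kurtosis bounded by an absolute constant [2]. Theorem 2 is therefore sharp for every log-concave design satisfying (A1). This includes every Gaussian design at its mean, in its eigenbasis.

We now move away from the mean and allow any order of smoothness. Assume the following.

**(A2)** $X$ is centred Gaussian, with eigenfunctions $\phi_j$ and nonincreasing eigenvalues $\rho_j\asymp j^{-\alpha}$, where $\alpha>1$.

Let $|z|_*^2=\sum_jz_j^2/\rho_j$ be the squared Cameron–Martin norm, and put
$$\Delta_x(M)=\min\{\|x-z\|:|z|_*\le M\}.$$
The minimum is attained, because the constraint set is compact.

**(A3)** For some $\epsilon>0$, $\Delta_x(M)=O(M^{-\epsilon})$ and $\sum_{j>J}w_j^2=O(J^{-\epsilon})$. Moreover, $w_1>0$.

Write $L=\log n$ and $h_n=L^{-(\alpha-1)/2}$. Let $2q$ be the largest even integer strictly smaller than $s$, and put
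$$\psi_{n,r}=h_n^{s-r}\,L^{-\min(2q,\,s-r)/4}.$$
We abbreviate $\mathcal R_{n,0}=\mathcal R_n(m(x);\mathcal H^s)$ and $\mathcal R_{n,1}=\mathcal R_n(m'_x;\mathcal H^s(w))$.

**Theorem 3.** *Assume (A2) and (A3). Let $r\in\{0,1\}$ and $s>r$. For all large $n$,*
$$\psi_{n,r}+\Delta_x(2\sqrt L)^{s-r}\lesssim\mathcal R_{n,r}\lesssim\psi_{n,r}+\Delta_x(\sqrt L/4)^{s-r}.\tag{7}$$
*The condition on $x$ in (A3) holds in each of the following situations.*

*(i) If $|x|_*<\infty$, then $\mathcal R_{n,r}\asymp\psi_{n,r}$.*

*(ii) For almost every $x$ under the law of $X$, $\mathcal R_{n,r}\asymp h_n^{s-r}$.*

By (9) below, $n\pi_x(h)\to\infty$ forces $h\gtrsim h_n$, so $h_n^{s-r}$ is the small ball rate. At Cameron–Martin points it is optimal exactly when $s\le2$. Each time $s$ passes an even integer, the exponent of $1/L$ jumps, by $1/2$ for $m(x)$ and by $1/4$ for $m'_x$.

For Brownian motion ($\alpha=2$) and the smoothness $s=3$ of (H1), the comparison is as follows.

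| | $m(x)$ | $m'_x$ |
|---|---|---|
| (1) and (2) can be no smaller than | $L^{-1}$ | $L^{-1/2}$ |
| minimax rate at almost every $x$ | $L^{-3/2}$ | $L^{-1}$ |
| minimax rate at Cameron–Martin points | $L^{-2}$ | $L^{-3/2}$ |

Two questions are not settled here. For a general design satisfying (A1), Theorem 1(i) gives only an upper bound for $m(x)$ over the smaller class $\mathcal H^3$. We also do not study adaptation: $b$ and $J$ are chosen with knowledge of the design, and the estimator behind Theorem 3 uses the Gaussian law explicitly.

# Appendices

Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function with $\chi(0)=1$ that vanishes outside $(-1,1)$. We write $s=k+\beta=2q+\theta$, so that $q=\lfloor k/2\rfloor$ and $0<\theta\le2$.

## A Details of proofs

*Proof of Lemma 1(i).* First suppose that only finitely many $a_j$ are nonzero. Let $W_j$ be independent standard Brownian motions, and let $\tau_j$ be their exit times from $(-1,1)$. The bounded martingale
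$$M_t=x+\sum_ja_jW_j(t\wedge\tau_j)\phi_j$$
starts at $x$, and its limit has the law of $x+\xi$. Itô's formula gives
$$Ef(x+\xi)-f(x)=\frac12\int_0^\infty E\sum_ja_j^2\,1\{\tau_j>t\}\,D^2f(M_t)(\phi_j,\phi_j)\,dt.$$
The diagonal of $D^2f(M_t)$ has $\ell_2$ norm at most one. By the Cauchy–Schwarz and Jensen inequalities, the integrand is at most $\|a\|_4^2P(\tau_1>t)^{1/2}$ in absolute value. Since $\tau_1$ has exponential tails,
$$c_0=\frac12\int_0^\infty P(\tau_1>t)^{1/2}dt$$
is finite. For general $a$, apply this to $\mathcal P_Ja$ and let $J\to\infty$. Dominated convergence applies because $f$ is continuous and bounded on bounded sets. ∎

*Proof of Lemma 1(ii).* For a unit vector $v$, the function $u\mapsto\{m(u+\delta v)-m(u)\}/\delta$ satisfies the hypothesis of (i). Let $\delta\to0$ and take the supremum over $v$. This gives
$$\|Em'_{x+\xi}-m'_x\|\le c_0\|a\|_4^2.\tag{8}$$

Fix $j$ with $a_j\ne0$ and condition on all signs except $\omega_j$. Let $g(y)$ be the derivative of $m$ in the direction $\phi_j$ at the point $x+\xi-\xi_j\phi_j+y\phi_j$. The conditional mean of $a_j^{-1}\omega_jm(x+\xi)$ is the average of $g$ over $[-|a_j|,|a_j|]$. The conditional mean of $\langle m'_{x+\xi},\phi_j\rangle$ is the average of $g$ at the two endpoints.

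Since $g'$ is 1-Lipschitz, the error bound of the trapezoidal rule shows that these averages differ by at most $a_j^2/3$. The sequence $(a_j^2/3)$ has $\ell_2$ norm $\|a\|_4^2/3$. Combining this with (8) proves the claim. ∎

*Proof of Lemma 2.* The continuous polynomial $p(u)=\sum_ju_j^4$ satisfies
$$Dp(u)=4\sum_ju_j^3\phi_j,\qquad D^2p(u)=12\operatorname{diag}(u_j^2).$$
As a map into the Hilbert–Schmidt operators, $D^2p$ has derivative $24\operatorname{diag}(u_jy_j)$ in the direction $y$. On $\{p\le1\}$ every $|u_j|\le1$, so these three objects have Hilbert–Schmidt norms at most $4$, $12$ and $24\|y\|$.

Put $G=\chi\circ p$. Then
$$DG=\chi'(p)Dp,\qquad D^2G=\chi'(p)D^2p+\chi''(p)\,Dp\otimes Dp.$$
Hence $G$, $DG$, $D^2G$ and the derivatives of $D^2G$ in unit directions are bounded on $H$ in Hilbert–Schmidt norm. By Leibniz's rule the same holds for $G(y)\sin\langle v/b^2,y\rangle$, uniformly over $\|v\|\le b^2$. Substitute $y=(u-x)/b$ and choose $c_1$ small. The formula for the derivative at $x$ follows from $G(0)=1$. ∎

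*Proof of Corollary 1.* Put $y=b^{-4}\ge1$. Since $\|U\|_4^4=R^4/N$, we have $K=1\{N\ge yR^4\}$. For $t\ge1$ and $i=0,1,2$,
$$E(N^{-i};N\ge t)\asymp t^{-i-\gamma}.$$
Also $R^4\max(j,y)\le\max(j,yR^4)\le\max(j,y)$. Conditioning on $R$ and using its negative moments, we get, uniformly in $j\ge1$ and $y\ge1$,
$$V_0\asymp y^{-\gamma},\qquad V_j\asymp\max(j,y)^{-1-\gamma},\qquad E(KU_j^4)\asymp\max(j,y)^{-2-\gamma}.$$
Thus $I_0\asymp\inf_{y\ge1}\{y^{-1}+\min(1,y^\gamma/n)\}\asymp n^{-1/(1+\gamma)}$, which is the first claim. Moreover, $\kappa_J(b)\lesssim1$ whenever $J\le y$.

Define $J_*$ and $y_*$ by
$$y_*=J_*^{\max(1,2\nu)},\qquad n=J_*^{1+2\nu}y_*^{1+\gamma}.$$
The second claim says that the squared risk has order $J_*^{-2\nu}$. With $J=\lfloor J_*\rfloor$ and $y=y_*$, Theorem 2(ii) bounds it by a multiple of
$$y_*^{-1}+J_*y_*^{1+\gamma}/n+J_*^{-2\nu}\le3J_*^{-2\nu}.$$

For the lower bound we estimate $I(w)$. If $\nu>1/2$ and $y<y_*$, then $b^4>J_*^{-2\nu}$. In all other cases $\max(j,y)\ge y_*$ for $j\ge J_*$. Each term with $J_*\le j\le2J_*$ is then at least a multiple of $J_*^{-2\nu-1}$. Hence $I(w)\gtrsim J_*^{-2\nu}$, and Theorem 2(i) applies. ∎

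*Proof of Theorem 3.* Put $b_n=h_nL^{-1/4}$, so that
$$\psi_{n,r}=\max\{b_n^{2q}h_n^{\theta-r},\,b_n^{s-r}\}.$$
Let $S=\cos$ if $r=0$ and $S=\sin$ if $r=1$.

*The lower bound $\psi_{n,r}$.* Take $d=\lceil L\rceil$ and $h^2=e^{-3}d\rho_d\asymp h_n^2$. The density of $\mathcal P_dX$ is at most $(2\pi\rho_d)^{-d/2}$, and a ball of radius $h$ in $\mathbb R^d$ has volume at most $(2\pi eh^2/d)^{d/2}$. Therefore
$$P\{\|\mathcal P_d(X-x)\|\le h\}\le e^{-d}\le1/n.\tag{9}$$
Both functions $f$ of Lemma 4 thus satisfy $nEf(X)^2\le1$.

If $r=0$, then $f(x)=cA$. If $r=1$, then $f'_x=cA\phi_1/\eta$, which tends to zero, so $\pm f\in\mathcal H^s(w)$ for large $n$. Lemma 3 gives $\mathcal R_{n,r}\gtrsim A\eta^{-r}$. For the two choices in Lemma 4, this has the orders $b_n^{2q}h_n^{\theta-r}$ and $b_n^{s-r}$.

*The lower bound $\Delta_x(2\sqrt L)^{s-r}$.* Let $t=\Delta_x(2\sqrt L)$, which tends to zero, and assume $t>0$. Let $z$ attain the minimum and put $v=(x-z)/t$. As the projection of $x$ onto a convex set, $z$ maximizes $\langle v,\cdot\rangle$ over that set. Hence
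$$\langle v,x\rangle-t=\langle v,z\rangle=2\sqrt L\,\{\operatorname{Var}\langle v,X\rangle\}^{1/2}.$$
Consider
$$f(u)=ct^s\,\chi\Big(\frac{\langle v,u-x\rangle}t\Big)S\Big(\frac{u_1-x_1}t\Big).$$
Its derivatives are combinations of tensor products of the unit vectors $v$ and $\phi_1$, and these products have Hilbert–Schmidt norm one. So $f\in\mathcal H^s$ for a small constant $c$.

If $f(X)\ne0$, then $\langle v,X\rangle>\langle v,z\rangle$, an event of probability at most $e^{-2L}$. We have $f(x)=ct^s$ if $r=0$, and $f'_x=ct^{s-1}\phi_1$ if $r=1$. In the latter case $\pm f\in\mathcal H^s(w)$ for large $n$. Lemma 3 gives $\mathcal R_{n,r}\gtrsim t^{s-r}$.

*Upper bound: reduction to finitely many scores.* Let $J=\lceil L^{A_0}\rceil$ with a constant $A_0>1$. On the range of $\mathcal P_J$, identified with $\mathbb R^J$, define
$$f(y)=Em(y+X-\mathcal P_JX)=E(Y\mid\mathcal P_JX=y).$$
This function satisfies the bounds defining $\mathcal H^s$ on $\mathbb R^J$.

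We have $\|x-\mathcal P_Jx\|\le\Delta_x(M)+M\rho_J^{1/2}$, and we may take $M=\rho_J^{-1/4}$. So $\|x-\mathcal P_Jx\|$ decays as a power of $J$, as do $E\|X-\mathcal P_JX\|$ and $\sum_{j>J}w_j^2$. Since $D^rm$ is Hölder of order $\min(s-r,1)$, a large enough $A_0$ ensures, uniformly over the class, that
$$\|D^rf(\mathcal P_Jx)-D^rm(x)\|\lesssim b_n^s.\tag{10}$$

*Upper bound: bias.* Since $d^d/d!\le e^d$, (A2) gives a constant $C_1\ge1$ such that $\prod_{j\le d}(\rho_j/\rho_d)^{1/2}\le e^{C_1d}$ for all $d$. Now take $d=\lfloor L/(4C_1)\rfloor$ and
$$\Sigma=\operatorname{diag}\{\min(\rho_j,\rho_d):j\le J\}.$$
Then $\operatorname{tr}\Sigma\lesssim h_n^2$ and $\|\Sigma\|_{HS}\lesssim b_n^2$.

Projecting a minimizer gives $z\in\mathbb R^J$ with $|z|_*\le\sqrt L/4$ such that $y_0=\mathcal P_Jx-z$ has norm at most $\Delta_x(\sqrt L/4)$. Let $\Pi$ be the polynomial of Lemma 5 for these $f$, $\Sigma$ and $z$. That lemma and (10) give
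$$\|D^r\Pi(y_0)-D^rm(x)\|\lesssim\psi_{n,r}+\Delta_x(\sqrt L/4)^{s-r}.\tag{11}$$

*Upper bound: variance.* In the notation of Lemma 5, each coordinate of $D^r\Pi(y_0)$ is a combination of $O(J^k)$ partial derivatives $\partial^aT_1f(z)$, $|a|\le k$, with known bounded coefficients.

Let $P_0$ be the law of $\mathcal P_JX$, let $Q=N(z,\Sigma)$, and let $\Lambda=dQ/dP_0$. Differentiating the Gaussian density in $z$ gives
$$\partial^aT_1f(z)=E\{Y\,(\Lambda H_a)(\mathcal P_JX)\},\qquad H_a(y)=\prod_j\Sigma_{jj}^{-a_j/2}\,\mathrm{He}_{a_j}\Big(\frac{y_j-z_j}{\Sigma_{jj}^{1/2}}\Big),$$
where $\mathrm{He}_l$ are the Hermite polynomials. We estimate each of these expectations by its sample mean.

Since $\Sigma_{jj}\le\rho_j$,
$$\Lambda(y)\le\exp\Big(C_1d+\sum_j\frac{z_jy_j}{\rho_j}-\frac{|z|_*^2}2\Big),\qquad E_{P_0}\Lambda^3\le\exp(3C_1d+3|z|_*^2)\le n.$$
Consequently,
$$E_{P_0}(\Lambda^2H_a^2)=E_Q(\Lambda H_a^2)\le(E_{P_0}\Lambda^3)^{1/2}(E_QH_a^4)^{1/2}\lesssim n^{1/2}\rho_J^{-k}.$$
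As $E(Y^2|X)\le1+\sigma^2$, the resulting unbiased estimator of $D^r\Pi(y_0)$ has root mean square error at most $n^{-1/4}$ times a power of $L$. This is $o(\psi_{n,r})$. Together with (11), it proves (7).

*The two special situations.* If $|x|_*<\infty$, then $\Delta_x(M)=0$ for large $M$. This gives (i).

For (ii), write $x_j=\sqrt{\rho_j}\zeta_j$ with independent standard normal $\zeta_j$. Almost surely, $|\mathcal P_Dx|_*^2/D\to1$. Summing over dyadic blocks then gives $\|x-\mathcal P_Dx\|^2\lesssim D^{1-\alpha}$. With $D=\lfloor M^2/2\rfloor$, this shows that $\Delta_x(M)\lesssim M^{1-\alpha}$ for large $M$.

Conversely, take $D=\lceil8M^2\rceil$. For large $M$, every $z$ with $|z|_*\le M$ satisfies
$$\|x-z\|\ge\rho_D^{1/2}\,(|\mathcal P_Dx|_*-M)\ge\rho_D^{1/2}M\gtrsim M^{1-\alpha}.$$
Both distances in (7) therefore have order $h_n$. Since $\psi_{n,r}\le h_n^{s-r}$, (ii) follows. ∎

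## B Technical results

The first result is a standard weighted form of Assouad's lemma [13, Chapter 2].

**Lemma 3.** *Let $m_\omega\in\mathcal F$, for $\omega\in\{-1,1\}^D$, satisfy $\Theta(m_\omega)=\sum_j\omega_j\delta_je_j$, with $e_1,\dots,e_D$ orthonormal. Suppose that $nE\{m_\omega(X)-m_{\omega'}(X)\}^2\le4$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then*
$$\mathcal R_n^2(\Theta;\mathcal F)\ge\tfrac12e^{-2/\sigma^2}\sum_j\delta_j^2.$$
*In particular, for linear $\Theta$, if $\pm f\in\mathcal F$ and $nEf(X)^2\le1$, then $\mathcal R_n(\Theta;\mathcal F)\gtrsim\|\Theta(f)\|$.*

*Proof.* The sample laws $P,P'$ of two neighbouring hypotheses have Kullback–Leibler divergence at most $2/\sigma^2$. The inequality $\int\min(dP,dP')\ge\frac12\exp\{-\mathrm{KL}(P,P')\}$ is [13, Lemma 2.6]. Since $(y-\delta_j)^2+(y+\delta_j)^2\ge2\delta_j^2$, the mean squared error of $\langle\widehat\Theta,e_j\rangle$, averaged over two neighbours in coordinate $j$, is at least $\frac12e^{-2/\sigma^2}\delta_j^2$. Average over $\omega$ and sum over $j$. ∎

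**Lemma 4.** *Let $d\ge1$, $0<h\le1$ and $S\in\{\sin,\cos\}$. There is $c>0$, depending only on $s$, such that*
$$f(u)=cA\,\chi\Big(\frac{\|\mathcal P_d(u-x)\|^2}{h^2}\Big)S\Big(\frac{u_1-x_1}\eta\Big)$$
*belongs to $\mathcal H^s$ for each of the two choices*

*(i) $\eta=h$ and $A=h^sd^{-q/2}$;*

*(ii) $\eta=hd^{-1/4}$ and $A=\eta^s$.*

*Proof.* The $l$th derivative of $\chi(\|y\|^2)$ on $\mathbb R^d$ is a sum of terms whose number and coefficients depend only on $l$. Up to a permutation of indices, each term is a derivative of $\chi$ at $\|y\|^2$, multiplied by a tensor product of copies of $y$ and of at most $\lfloor l/2\rfloor$ identity matrices. The Hilbert–Schmidt norm is multiplicative on tensor products, and the identity has norm $\sqrt d$. So this derivative is bounded and Lipschitz in Hilbert–Schmidt norm, with constants $C_l\,d^{\lfloor l/2\rfloor/2}$.

Put
$$M=\max_{0\le l\le k}\eta^{l-k}h^{-l}d^{\lfloor l/2\rfloor/2}.$$
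Since $\eta\le h\le1$, Leibniz's rule shows that $\|D^if\|_{HS}\le CcAM$ for $i\le k$, and that $D^kf$ is Lipschitz with constant $CcAM/\eta$. These two bounds make $D^kf$ Hölder of order $\beta$, with constant $2CcAM\eta^{-\beta}$.

In case (i), $M=h^{-k}d^{q/2}$. In case (ii), $M=\eta^{-k}$. In both cases $AM\eta^{-\beta}=1$, and a small $c$ suffices. ∎

**Lemma 5.** *Let $f$ satisfy the bounds defining $\mathcal H^s$ on $\mathbb R^J$. Let $\Sigma$ be positive definite, with $\operatorname{tr}\Sigma\le h^2$ and $\|\Sigma\|_{HS}\le b^2$, where $b\le h$. For $\zeta\sim N(0,\Sigma)$ put*
$$T_tf(y)=Ef(y+\sqrt t\,\zeta),\qquad\mathcal L=\tfrac12\operatorname{tr}(\Sigma D^2).$$
*For $z\in\mathbb R^J$ define the polynomial*
$$\Pi(y)=\sum_{2i+l\le k}\frac{(-1)^i}{i!\,l!}\,D^l\mathcal L^iT_1f(z)(y,\dots,y).$$
*Then, for $r\in\{0,1\}$ with $r<s$ and for all $y$,*
$$\|D^rf(z+y)-D^r\Pi(y)\|\le C\big(\|y\|^{s-r}+b^{s-r}+b^{2q}h^{\theta-r}\big),$$
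*where $C$ depends only on $s$.*

*Proof.* For $i\le q$ let $g_i=\mathcal L^if$. Up to the factor $2^{-i}$, the tensor $D^{k-2i}g_i$ is the contraction of $D^kf$ with $\Sigma^{\otimes i}$. By the Cauchy–Schwarz inequality, it is Hölder of order $\beta$ with constant $b^{2i}$. The same holds with $T_tg_i$ in place of $g_i$.

The $i$th derivative of $t\mapsto T_tf$ is $T_tg_i=\mathcal L^iT_tf$. Taylor's formula about $t=1$, evaluated at $t=0$, gives
$$f=\sum_{i=0}^q\frac{(-1)^i}{i!}T_1g_i+g_*,\qquad g_*=\frac{(-1)^q}{q!}\int_0^1(T_tg_q-T_1g_q)\,\nu_q(dt).\tag{12}$$
Here $\nu_q(dt)=qt^{q-1}dt$ if $q\ge1$, and $\nu_0$ is the point mass at $0$.

For $t\le1$ we have $|T_tg_q-g_q|\le b^{2q}E\|\zeta\|^\theta\le b^{2q}h^\theta$. For even $k$ this is the Hölder condition on $g_q$. For odd $k$ it follows from a first order expansion, whose linear term has mean zero. For odd $k$ we also have $\|DT_tg_q-Dg_q\|\le b^{2q}h^{\theta-1}$.

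Let $p_*(y)$ be the Taylor polynomial of $g_*(z+y)$ of degree $k-2q\in\{0,1\}$. The preceding bounds give
$$\|Dp_*\|\le2b^{2q}h^{\theta-1},\qquad|p_*(y)|\le C(b^{2q}h^\theta+\|y\|^s).\tag{13}$$
For the second inequality, note that a linear term is present only if $\theta>1$. In that case $b^{2q}h^{\theta-1}\|y\|\le\|y\|^s$ whenever $\|y\|\ge h$.

Let $p_f(y)$ be the Taylor polynomial of $f(z+y)$ of degree $k$, and put $p=p_f-\Pi-p_*$. In (12), expand $f$ to degree $k$, each $T_1g_i$ to degree $k-2i$, and $g_*$ to degree $k-2q$. The remainders give
$$|p(y)|\le C\sum_{i=0}^qb^{2i}\|y\|^{s-2i}\le Cb^s\qquad\text{for }\|y\|\le b.$$

Now fix any $y$ and put $\varrho=\max(b,\|y\|)$. All norms on univariate polynomials of degree at most $k$ are equivalent. Restricting $p$ to lines through the origin therefore gives $|p|\le Cb^s(\varrho/b)^k\le C\varrho^s$ on the ball of radius $2\varrho$. Restricting it to segments of half-length $\varrho$ centred at $y$ then gives $\|Dp(y)\|\le C\varrho^{s-1}$. These constants do not depend on $J$.

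Finally, $\|D^rf(z+y)-D^rp_f(y)\|\le\|y\|^{s-r}$ and $p_f-\Pi=p+p_*$. The bounds on $p$ and (13) complete the proof. ∎
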